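# The Value of a Sample from a Similar Ferromagnetic Ising Model: Information-theoretic Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper considers zero-field ferromagnetic Ising models with edge coupling $\lambda$ that share a subgraph and differ in their private edges. It asks how much more a sample from such a model can reveal about the shared subgraph than a sample from that subgraph in isolation. The main result is a correlation inequality: adding the same ferromagnetic edges to two graphs multiplies their squared Hellinger distance by at most $C(1+1/\lambda)$, regardless of sizes and degrees. For maximum degree $d$, the largest such gain is determined up to absolute constants for every $\lambda$ and $d$. It is bounded at high temperature, of order $\sqrt d$ at $\lambda d=1$, of order $d$ for fixed $\lambda d>1$, and bounded again for $\lambda\ge1$. The largest gain in exact recovery has the same order when $\lambda d$ is bounded. The upper bound on it extends to all $\lambda d$ if the candidate class contains two graphs one edge apart and the error probability is at most the inverse of the class size. At a fixed error probability and large $\lambda d$, an additional logarithmic factor can occur, and the worst case there is left open.**

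## I. Introduction

Related networks often have a common core. Sihag and Tajer [1] model this by two Ising graphs that induce the same subgraph on a known cluster of nodes, and they bound the sample complexity of recovering both. Joint recovery treats the samples of both graphs as evidence about the core. However, the private edges of each graph change the law of the core. They can hide it, by freezing its spins. This paper asks whether they can also expose it: *can a similar graph be more informative about the shared subgraph than the shared subgraph itself, and by how much?*

The existing studies of similar Ising models give guarantees over classes of graphs. Joint recovery is analyzed in [1]–[3], and recovery of the shared subgraph alone in [4]. Regularized estimators that pool related models are developed in [5] and [6]. These studies do not compare the values of samples taken under different private edges.

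Such a comparison requires the statistical distance between two given models. For graphs that differ in one edge, this distance is governed by the probability that the endpoints disagree, which Griffiths' inequality makes monotone. The converse bounds in [7]–[9] rest on edge-by-edge estimates of this kind, and the random-cluster model is used to bound edge correlations in [10]. When several edges change, their effects can cancel, and edge-by-edge estimates can be exponentially loose. General lower bounds on the distance are given in [11] and [12]. They depend on the smallest conditional spin probability, so a comparison based on them loses a factor exponential in $\lambda d$.

In contrast, we bound the Hellinger distance between any two zero-field ferromagnets from both sides by random-cluster expectations that account for the cancellations. This gives a monotonicity inequality with no dependence on the degrees. We then find the exact order of the largest gain in the degree-bounded class, and apply it to exact recovery.

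## II. Graph Model

A *ferromagnet* on a finite set $V$ assigns a coupling $J_{uv}\ge0$ to each unordered pair of nodes. Its distribution on $\{-1,1\}^V$ is

$$f_J(x)\triangleq\frac1{Z_J}\exp\Big(\sum_{\{u,v\}}J_{uv}x_ux_v\Big).$$

Expectation under $f_J$ is written $\langle\cdot\rangle$. A graph is identified with the ferromagnet that has coupling $\lambda>0$ on its edges and $0$ elsewhere. We define

$$\mathsf h^2(J,J')\triangleq1-\sum_x\sqrt{f_J(x)f_{J'}(x)},\qquad \mathsf B\triangleq-\log(1-\mathsf h^2),$$

and denote the Kullback–Leibler divergence by $\mathsf D$. Recall that $\mathsf h^2\le\mathsf B\le\mathsf D/2$. We write $a\wedge b$ for $\min\{a,b\}$. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

The *random-cluster measure* of $J$ is the law on edge sets $\omega$ given by

$$\phi_J(\omega)\propto2^{k(\omega)}\prod_{e\in\omega}(1-e^{-2J_e})\prod_{e\notin\omega}e^{-2J_e},$$

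where $k(\omega)$ counts the components, or *clusters*, of $(V,\omega)$. We use the following standard facts.

- **(F1)** Giving the clusters of $\omega\sim\phi_J$ independent uniform signs produces a sample of $f_J$. In particular, $\langle x_ux_v\rangle$ is the probability that $u$ and $v$ share a cluster [13, Ch. 1].
- **(F2)** If $J\le J'$, then $\phi_{J'}$ stochastically dominates $\phi_J$. Also, $\phi_J$ is dominated by independent percolation with probabilities $1-e^{-2J_e}$ [13, Ch. 3].
- **(F3)** We have $\langle FG\rangle\ge\langle F\rangle\langle G\rangle$ if $F,G$ are polynomials with nonnegative coefficients (Griffiths), or if both are increasing (FKG) [14, Ch. 3]. Every sum $S$ of spins satisfies $\langle S^4\rangle\le3\langle S^2\rangle^2$ [15].
- **(F4)** A polynomial $L$ of degree at most two in independent uniform signs satisfies $\mathbb EL^4\le81(\mathbb EL^2)^2$ [16, Sec. 9.1].
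- **(F5)** If a test between two laws has both error probabilities at most $\delta$, then $4\delta\ge e^{-2\mathsf B}\ge e^{-\mathsf D}$. The likelihood-ratio test on $N$ samples has both errors at most $e^{-N\mathsf B}$ [17, Ch. 2].

## III. Problem Formulation

### A. Graph Similarity Model

Fix a cluster $V_c\subseteq V$ of $q$ nodes. As in [1], similar graphs induce the same subgraph $H$ on $V_c$. Each of them has the form $H+A$, where $A$ collects the couplings of the pairs not contained in $V_c$. We call $A$ the *environment*. The choice $A=0$ gives the isolated subgraph.

**Definition 1.** *For finite $d\ge2$, an environment $A$ is $d$-admissible for $H$ if $H+A$ is a graph of maximum degree at most $d$. For $d=\infty$, every environment $A\ge0$ is admissible, with arbitrary coupling values.*

### B. Recovery Criteria

**Testing.** By (F5), the number of samples needed to tell two ferromagnets apart with a small constant error probability is of order $1/\mathsf h^2$. We therefore define the *testing gain*

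$$\Gamma(\lambda,d)\triangleq\sup\frac{\mathsf h^2(H+A,H'+A)}{\mathsf h^2(H,H')}.$$

The supremum is over all $V_c\subseteq V$, all distinct graphs $H,H'$ on $V_c$, and all $A$ that are $d$-admissible for both. Isolated nodes can be added freely, so fixing the similarity fraction $\eta$ of [1] does not change $\Gamma$.

**Exact recovery.** Let $\mathcal H$ be a class of at least two graphs on $V_c$, each of maximum degree at most $d$.

- $N_0(\delta)$ is the least number of samples of the isolated subgraph from which $H\in\mathcal H$ can be recovered with maximal error probability at most $\delta$.
- $N_*(\delta)$ is the same quantity when the decoder may choose a new environment before each sample, based on the past samples. The environments must be $d$-admissible for all of $\mathcal H$.

Sampling from fixed similar graphs with admissible private edges, known or not, is a special case of the second setting. Hence $N_*$ bounds from below the total number of samples in such a scheme, for any number of graphs.

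## IV. Main Results

### A. Bounds for Arbitrary Graphs

Let $J,J'$ be ferromagnets, and set $\Delta\triangleq J'-J$. For an edge set $\omega$ with clusters $K_1,K_2,\dots$, define the net change between two clusters by

$$Q_{ij}\triangleq\sum_{u\in K_i,\,v\in K_j}\Delta_{uv},\qquad i<j.$$

Regarding $Q$ as a vector, define for $r\in\{1,2\}$

$$\Psi_r(J,J')\triangleq\mathbb E_{\phi_J}\big[1\wedge\|Q\|_r^2\big]+\mathbb E_{\phi_{J'}}\big[1\wedge\|Q\|_r^2\big].$$

**Theorem 1 (Cluster bounds).** *Any two ferromagnets satisfy*

$$2^{-15}\,\Psi_2(J,J')\le\mathsf h^2(J,J')\le2\,\Psi_1(J,J').$$

For graphs with $\lambda\ge1$, both $\Psi_1$ and $\Psi_2$ equal $\phi_J(Q\ne0)+\phi_{J'}(Q\ne0)$. The distance is then, up to constants, the probability that the difference of the graphs survives contraction of the clusters.

For example, replace the edges $ab,a'b'$ by $ab',a'b$. Then $Q\ne0$ exactly when $a,a'$ lie in different clusters and so do $b,b'$. If many parallel paths tie $a$ to $a'$, the distance is exponentially small in their number. Deleting $ab$ alone can still be visible at a constant distance.

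**Theorem 2 (Monotonicity).** *Let $J,J',A$ be ferromagnets, and let $J,J'$ differ on $s$ pairs. Then*

$$\mathsf h^2(J+A,J'+A)\le2^{16}\,s\;\mathsf h^2(J,J').$$

*If all entries of $J'-J$ are integer multiples of $\lambda$, then also*

$$\mathsf h^2(J+A,J'+A)\le2^{16}\max\{1,1/\lambda\}\;\mathsf h^2(J,J').\tag{1}$$

The constants are not optimized. For fixed $\lambda$, inequality (1) says that the isolated subgraph is the best source for every test, up to a constant factor. It also compares two similar graphs: if the private edges of the second contain those of the first, the second is at most a constant factor more informative. Nonnegative external fields are covered too, since they correspond to one private node.

The sign of the environment is essential. Let $H$ consist of $r$ paths of length two between $u$ and $v$, and let $H'$ add the edge $uv$. Then $\mathsf h^2(H,H')\le(\cosh2\lambda)^{-r}$, by (9) below. An environment of $r$ private paths, each with couplings $\lambda$ and $-\lambda$, cancels the paths of $H$ exactly. It restores the distance of a lone edge, so its gain is exponential in $r$.

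### B. Exact Order of the Gain

Define

$$\chi(\lambda,d)\triangleq\begin{cases}(1-\lambda d+d^{-1/2})^{-1},&\lambda d\le1,\\ \sqrt d+d(\lambda d-1),&1<\lambda d\le2,\\ 1+1/\lambda,&\lambda d>2.\end{cases}$$

Note that $\chi\ge1/2$ always.

**Theorem 3 (Testing gain).** *For all $\lambda>0$ and $2\le d\le\infty$,*

$$c\,\chi(\lambda,d)\le\Gamma(\lambda,d)\le C\,\chi(\lambda,d).$$

For $\lambda d\le2$, the function $\chi$ follows the familiar scaling of the Curie–Weiss susceptibility on $d$ spins [18]. We have the following regimes.

1. $\lambda d<1$ fixed: no environment improves a test by more than a constant factor.
2. $\lambda d=1+O(d^{-1/2})$: critical fluctuations of the environment can amplify a difference by a factor of order $\sqrt d$.
3. $\lambda d>1$ fixed: an ordered environment makes about $1/\lambda$ weak edges act together, and the gain is of order $d$.
4. $\lambda\ge1$: the gain is bounded again, although the sample complexity itself can be exponential in $\lambda d$.

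### C. Exact Recovery

**Theorem 4 (Recovery gain).** *Let $\delta\le1/8$ and $\chi=\chi(\lambda,d)$.*

*(a) For finite $d$ and every class $\mathcal H$,*

$$N_0(\delta)\le Ce^{4\lambda d}\chi\,N_*(\delta).$$

*For every $\lambda,d,\delta$, some class of two graphs has $N_0(\delta)\ge c\chi N_*(\delta)$.*

*(b) For $d\le\infty$, if $\mathcal H$ contains two graphs that differ in exactly one edge, then*

$$N_0(\delta)\le C\chi\Big(1+\frac{\log|\mathcal H|}{\log(1/\delta)}\Big)N_*(\delta).$$

*(c) For $\lambda=1$ and infinitely many $q$, there is a class as in (b), with $d\le C\log q$, for which $N_*(1/8)\le C$ and $N_0(1/8)\ge c\log q$.*

Part (a) settles the order of the gain in the regime $\lambda=O(1/d)$, for every $\delta\le1/8$. Part (b) shows that no adaptive use of similar graphs improves the error exponent by more than a factor $C\chi$. Its hypothesis holds for the degree-bounded and edge-bounded classes. Part (c) shows that the last two results cannot be merged into a bound $N_0\le C\chi N_*$ valid everywhere. Table I summarizes the results.

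**TABLE I.** Largest gain over the isolated subgraph. Constants may depend on the fixed value of $\lambda d$.

| Parameters | Testing | Exact recovery |
|---|---|---|
| $\lambda d<1$ fixed | $\Theta(1)$ | $\Theta(1)$ |
| $\lambda d=1$ | $\Theta(\sqrt d)$ | $\Theta(\sqrt d)$ |
| $\lambda d>1$ fixed | $\Theta(d)$ | $\Theta(d)$ |
| $\lambda\ge1$, any $d$ | $\Theta(1)$ | $O(1)$ in Theorem 4(b) if $\delta\le1/\lvert\mathcal H\rvert$; can be $\Omega(\log q)$ if $\delta=1/8$, $\lambda=1$ |

## V. Proofs

Write $\Delta(x)\triangleq\sum\Delta_{uv}x_ux_v$, and let $\mathbf 1$ be the all-plus configuration. If $x$ has sign $\sigma_i$ on cluster $K_i$, then

$$T(x)\triangleq\Delta(x)-\Delta(\mathbf 1)=\sum_{i<j}Q_{ij}(\sigma_i\sigma_j-1).\tag{2}$$

### A. Proof of Theorem 1

Let $f=f_J$, $f'=f_{J'}$ and $L=\log(f'/f)$. The functions $L$ and $T$ differ by a constant.

*Lower bound.* We have $(1-e^{-|L|/2})^2\ge\frac17(1\wedge L^2)$. Therefore

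$$\mathsf h^2=\frac12\sum_x\max\{f,f'\}\,(1-e^{-|L|/2})^2\ge\frac1{28}\sum_x(f+f')(1\wedge L^2).\tag{3}$$

Generate a sample of $f$ by (F1), and condition on $\omega$. By (2), $L$ is a polynomial of degree at most two in uniform signs, and

$$\tau^2\triangleq\mathbb E[L^2\mid\omega]\ge\operatorname{Var}(L\mid\omega)=\|Q\|_2^2.$$

By (F4) and the Paley–Zygmund inequality, $L^2\ge\tau^2/2$ with conditional probability at least $1/324$. Hence

$$\mathbb E[1\wedge L^2\mid\omega]\ge\frac1{648}\big(1\wedge\|Q\|_2^2\big).$$

The same argument applies to a sample of $f'$. Substituting into (3) gives the claim, since $28\cdot648<2^{15}$.

*Upper bound.* Let $g$ be the distribution proportional to $fe^{\min\{T,0\}}$. Since $f'\propto fe^T$, it is also proportional to $f'e^{-\max\{T,0\}}$.

Put $w=e^{\min\{T,0\}/2}$, and let $\vartheta\in[0,\pi/2]$ be the angle between the unit vector $\sqrt f$ and the vector $w\sqrt f$. Then

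$$\mathsf h^2(f,g)=1-\cos\vartheta\le\sin^2\vartheta\le\big\|\sqrt f-w\sqrt f\big\|_2^2=\mathbb E_f(1-w)^2.$$

The second inequality holds because $\sin\vartheta$ is the distance from $\sqrt f$ to the line spanned by $w\sqrt f$.

By (2), $1-w\le1\wedge(|T|/2)\le1\wedge\|Q\|_1$. Thus $\mathsf h^2(f,g)\le\mathbb E_{\phi_J}[1\wedge\|Q\|_1^2]$. In the same way, $\mathsf h^2(f',g)\le\mathbb E_{\phi_{J'}}[1\wedge\|Q\|_1^2]$. The triangle inequality for $\mathsf h$ gives $\mathsf h^2(f,f')\le2\Psi_1$. ∎

### B. Proof of Theorem 2

Adding $A$ to both models leaves $\Delta$ unchanged. Merging two clusters deletes the entry of $Q$ between them and adds their other entries in pairs. Hence $\|Q\|_1$ is a decreasing function of $\omega$. By Theorem 1 and (F2),

$$\mathsf h^2(J+A,J'+A)\le2\Psi_1(J+A,J'+A)\le2\Psi_1(J,J').$$

The vector $Q$ has at most $s$ nonzero entries. So $\|Q\|_1^2\le s\|Q\|_2^2$, and $\Psi_1\le s\Psi_2$.

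If the entries of $\Delta$ are multiples of $\lambda$, so are those of $Q$. Then $\|Q\|_2^2\ge\lambda\|Q\|_1$, and

$$1\wedge\|Q\|_1^2\le1\wedge\|Q\|_1\le\max\{1,1/\lambda\}\,\big(1\wedge\|Q\|_2^2\big).$$

In both cases, the lower bound of Theorem 1 completes the proof. ∎

### C. Two Lemmas for Bounded Degrees

In this subsection $d$ is finite, and $\beta\triangleq\lambda d$.

**Lemma 1.** *In a graph of maximum degree at most $d$, the largest correlation $M\triangleq\max_{u\ne w}\langle x_ux_w\rangle$ satisfies $M\le30\lambda\chi$.*

*Proof.* If $\beta>2$, then $\lambda\chi\ge1$ and there is nothing to prove. We may also assume that $M>2\lambda$.

Let $Y_u=\sum_vJ_{uv}x_v$, so that $|Y_u|\le2$. For $w\ne u$, conditioning on all spins other than $x_u$ gives $\langle x_ux_w\rangle=\langle x_w\tanh Y_u\rangle$. The function $y-\tanh y-y^3/15$ is increasing on $[-2,2]$, because $\tanh^2y\ge y^2/5$ there. Since $\langle x_w\rangle=0$, the FKG inequality gives

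$$\langle x_ux_w\rangle\le\langle Y_ux_w\rangle-\tfrac1{15}\langle Y_u^3x_w\rangle\le\langle Y_ux_w\rangle.\tag{4}$$

Choose $u,w$ attaining $M$, ordered so that $\langle Y_u^2\rangle\ge\langle Y_w^2\rangle$. Apply (4) to the pair $(u,w)$ and then to the pairs $(w,v)$. With the Cauchy–Schwarz inequality, this gives

$$M\le\langle Y_ux_w\rangle\le\lambda+\sum_{v\ne w}J_{uv}\langle x_vY_w\rangle\le\lambda+\langle Y_uY_w\rangle\le\lambda+\langle Y_u^2\rangle.$$

Hence $\langle Y_u^2\rangle\ge M/2$. By Griffiths' inequality,

$$\langle Y_u^3x_w\rangle\ge\langle Y_u^2\rangle\langle Y_ux_w\rangle\ge M^2/2.$$

Also $\langle Y_ux_w\rangle\le\lambda+\beta M$. Substituting both bounds into (4) yields

$$M^2/30+(1-\beta)M\le\lambda.\tag{5}$$

If $\beta\le1$, then (5) and $M>2\lambda$ force $\beta>1/2$. They also give $(1-\beta)M\le\lambda$ and $M\le\sqrt{30\lambda}$. Therefore $M/\chi\le\lambda+\sqrt{30\lambda/d}\le9\lambda$.

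If $1<\beta\le2$, then (5) gives $M\le30(\beta-1)+\sqrt{30\lambda}$. This is at most $30\lambda\chi$ because $\lambda d\ge1$. ∎

**Lemma 2.** *Let $H,H'$ differ in $s$ edges, and let $A$ be $d$-admissible for both. Then*

$$\mathsf B(H,H')\ge\tfrac18e^{-4\beta}\lambda^2s,\qquad\mathsf D(H+A\,\|\,H'+A)\le30\chi\lambda^2s.$$

*Proof.* Let $\Phi(t)=\log Z_{H+t\Delta}$, where $\Delta=H'-H$. For some $t\in(0,1)$,

$$\mathsf B(H,H')=\tfrac12\big(\Phi(0)+\Phi(1)\big)-\Phi(\tfrac12)=\tfrac18\Phi''(t)=\tfrac18\operatorname{Var}_{H+t\Delta}\big(\Delta(X)\big).\tag{6}$$

By (F1) and (2), this variance is at least $\mathbb E\|Q\|_2^2$. Every node has total coupling at most $\beta$ in $H+t\Delta$. By (F2), both endpoints of a given pair are singleton clusters with probability at least $e^{-4\beta}$. Each differing pair with this property contributes its own entry $\pm\lambda$ to $Q$. This proves the first bound.

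For the second, we use the expression for the symmetrized divergence employed in [7], [8]:

$$\sum_{\{u,v\}}\Delta_{uv}\big(\langle x_ux_v\rangle_{H'+A}-\langle x_ux_v\rangle_{H+A}\big).$$

By Lemma 1, all these correlations lie in $[0,30\lambda\chi]$. ∎

### D. Proof of Theorem 3

*Upper bound.* For $\lambda d>2$, apply (1). For $\lambda d\le2$, Lemma 2 gives

$$\mathsf h^2(H,H')\ge c\,(1\wedge\lambda^2s),\qquad\mathsf h^2(H+A,H'+A)\le15\chi\,(1\wedge\lambda^2s).$$

*Lower bound for $\beta=\lambda d\le2$.* Let $r=d-1$ and $V_c=\{u,a_1,\dots,a_r\}$. Let $H$ be empty, and let $H'$ be the star joining $u$ to every $a_i$. Let $A$ be the complete bipartite graph between the nodes $a_i$ and $r$ private nodes $b_i$. All degrees are at most $d$.

Under $f_A$, let $m_a$ and $m_b$ be the average spins of the two sides. Set

$$\nu=\langle m_a^2\rangle=\langle m_b^2\rangle,\qquad\xi=r\nu\ge1,\qquad\theta=\lambda r\le2.$$

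Given the spins of the $a_i$, the spins of the $b_i$ are independent with mean $\tanh(\theta m_a)$. Using $y\tanh(\theta y)\ge\theta y^2-\theta^3y^4/3$ and (F3), we obtain

$$\langle m_am_b\rangle=\langle m_a\tanh(\theta m_a)\rangle\ge\theta\nu-\theta^3\nu^2.$$

The conditional variance of $m_b$ is at least $1/(r\cosh^22)$, so

$$\nu-\langle m_am_b\rangle=\tfrac12\langle(m_a-m_b)^2\rangle\ge\frac1{30r}.$$

Together these give $\theta^3\xi^2/r+(1-\theta)\xi\ge1/30$. Now $\theta^3\le8$, $1-\theta=1-\beta+\lambda$, and $\lambda\xi\le2\xi^2/r$. Hence

$$10\xi^2/r+(1-\beta)\xi\ge1/30.\tag{7}$$

If $\beta\le1$, one of the two terms in (7) is at least $1/60$. If $\beta>1$, then (7) gives both $\xi\ge\sqrt{r/300}$ and $\xi\ge r(\beta-1)/10$. Since $r\ge d/2$, we obtain $\xi\ge\chi/60$ in either case.

Under $\phi_A$, the node $u$ is a singleton. Therefore

$$\|Q\|_2^2=\lambda^2\sum_i|K_i\cap\{a_1,\dots,a_r\}|^2\le4.$$

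By (F1), its mean is $\lambda^2r\xi$. Theorem 1 now bounds the distance in the environment from below. In the isolated star, the products $x_ux_{a_i}$ are independent, so (6) bounds the distance from above. The two bounds are

$$\mathsf h^2(H+A,H'+A)\ge2^{-17}\lambda^2r\xi,\qquad\mathsf B(H,H')\le\lambda^2r/8.\tag{8}$$

Thus $\Gamma\ge2^{-14}\xi\ge c\chi$.

*Lower bound for $\lambda d>2$.* If $\lambda>1/4$, then $\chi<5$, and $A=0$ suffices. Otherwise use the construction above with $d'=\lfloor2/\lambda\rfloor\le d$. Here $\lambda d'\in[7/4,2]$, so $\chi(\lambda,d')\ge3d'/4\ge1+1/\lambda$. ∎

### E. Proof of Theorem 4

Consider an adaptive scheme with $N$ samples and two candidates $H,H'$. Conditioning on the past, one sample at a time, shows that the laws of the full record have $\mathsf D$ at most $N\sup_A\mathsf D(H+A\,\|\,H'+A)$. The same holds for $\mathsf B$. Also, $\delta\le1/8$ implies

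$$\log\frac1{4\delta}\ge\max\Big\{\log2,\ \frac13\log\frac1\delta,\ \frac14\log\frac2\delta\Big\}.$$

*Part (a).* We use the local packing method of Le Cam and Birgé [19]. Let $s_0$ be the smallest edit distance in $\mathcal H$, and let $\mathcal H(H,s)$ be the set of members within edit distance $s$ of $H\in\mathcal H$. Define

$$\kappa=\max_{H,\,s\ge1}\frac{\log|\mathcal H(H,s)|}s,\qquad\alpha_0=\tfrac18e^{-4\lambda d}\lambda^2,\qquad\alpha_1=30\chi\lambda^2.$$

Apply maximum likelihood decoding to $N$ isolated samples, and group the competitors by distance in $[2^js_0,2^{j+1}s_0)$. By Lemma 2 and (F5), the error probability is at most

$$\sum_{j\ge0}\exp\big(2^js_0(2\kappa-N\alpha_0)\big).$$

This is at most $\delta$ when $N\alpha_0\ge2\kappa+s_0^{-1}\log(2/\delta)$.

Conversely, Lemma 2 and (F5) applied to a closest pair give $N_*\alpha_1s_0\ge\log(1/4\delta)$. If $\mathcal H(H,s)$ has at least two members, then $s\ge s_0$, and Fano's inequality gives

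$$\tfrac78\log|\mathcal H(H,s)|\le N_*\alpha_1s+\log2\le2N_*\alpha_1s.$$

Hence $\kappa\le3N_*\alpha_1$. Combining these bounds yields $N_0\le1+10N_*\alpha_1/\alpha_0$, which is the upper bound.

For sharpness, take the two graphs in (8). By (F5), $N_0\ge\log(1/4\delta)/(2\mathsf B(H,H'))$ and $N_*\le2\log(1/\delta)/\mathsf h^2(H+A,H'+A)$. Thus $N_0/N_*\ge c\chi$. In the remaining case $\chi<5$, it suffices that $N_0\ge N_*$.

*Part (b).* Let $\epsilon$ be the smallest value of $\mathsf h^2(H,H')$ over distinct members of $\mathcal H$. The union bound for maximum likelihood decoding gives $N_0\le1+\epsilon^{-1}\log(|\mathcal H|/\delta)$.

Suppose that $J'$ adds the single edge $uv$ to a ferromagnet $J$. Then $f_{J'}\propto wf_J$, where $w=1$ if $x_u=x_v$ and $w=e^{-2\lambda}$ otherwise. Consequently,

$$1-\mathsf h^2(J,J')=\frac{\langle\sqrt w\rangle}{\sqrt{\langle w\rangle}}\ge\sqrt{\langle w\rangle}\ge\sqrt{f_J(x_u=x_v)}\ge\frac1{\sqrt2}.\tag{9}$$

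Write $\Gamma=\Gamma(\lambda,d)$. If $\Gamma\epsilon\le1/2$, select a pair attaining $\epsilon$. Otherwise select the pair that differs in one edge, and use (9). In every admissible environment, the selected pair has $\mathsf h^2\le\frac12\wedge\Gamma\epsilon$, and therefore $\mathsf B\le2\Gamma\epsilon$. By (F5),

$$N_*\ge\frac{\log(1/4\delta)}{4\Gamma\epsilon}.$$

The claim follows from the bound on $N_0$ and Theorem 3.

*Part (c).* Take $m$ large and $\ell=\lceil8\log m\rceil$. For each $j\le m$, the cluster contains two hubs $a_j,a_j'$ and a group of $\ell$ leaves. In a member of $\mathcal H$, each group is joined entirely to one of its two hubs, and all $2^m$ choices are allowed. Two further nodes carry an optional edge. Thus $q=m(\ell+2)+2$.

Put the uniform prior on $\mathcal H$. In an isolated sample, the events $x_{a_j}=x_{a_j'}$ are independent and have probability $1/2$. On such an event, the sample carries no information about the hub of group $j$. With $N\le\log_2m$ samples, some $j$ has this event in every sample with probability at least $1-(1-1/m)^m>1/2$. The error probability then exceeds $1/4$. Hence $N_0(1/8)>\log_2m\ge c\log q$.

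For the environment, join $a_j$ to $a_{j+1}$ by $\ell$ paths of length two through private nodes, and do the same for the primed hubs. The maximum degree is at most $3\ell$. Consecutive hubs disagree with probability at most $(\cosh2)^{-\ell}\le m^{-2}$. By Hoeffding's inequality, a group fails to have a strict majority agreeing with its hub with probability at most $e^{-\ell\tanh^2(1)/2}\le m^{-2}$.

Except with probability $3/m$, a sample therefore has both chains of hubs constant and all majorities correct. The two chains lie in different components, so $x_{a_1}\ne x_{a_1'}$ with probability $1/2$. A sample with all these properties identifies every hub at once. A constant number of samples also decides the optional edge, so $N_*(1/8)\le C$. ∎

## VI. Conclusion

We have compared samples from similar ferromagnetic Ising models with samples from their shared subgraph in isolation. For testing, the largest gain is of order $\chi(\lambda,d)$, and it is $O(1+1/\lambda)$ without any degree constraint. For exact recovery, the order is the same when $\lambda d$ is bounded, and the upper bound persists at small error probabilities under the hypothesis of Theorem 4(b).

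We have not determined the largest recovery gain at a fixed error probability when $\lambda d$ is large. At $\lambda=1$, for classes as in Theorem 4(b), it can be of order $\log q$, and it is at most of order $\min\{e^{4d},\log|\mathcal H|\}$.
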